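# Ratio Limit Thresholds for Semialgebraic Classes of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For half-lines, orthants and rectangles, $P_n(C)/P(C)\to1$ uniformly over $P(C)>\delta_n$ once $n\delta_n$ outgrows $1$, $\log\log n$ and $\log n$ respectively. We ask which thresholds can occur for classes defined by polynomial inequalities. For the lower half of the limit we find all of them: they are the products of rational powers of iterated logarithms lying between $1$ and $\log n$. The two-sided limit behaves differently: for a class of bands along hyperbolas its threshold is $\log^*n$.

*Key words and phrases:* empirical processes, ratio limit theorems, capacity function, semialgebraic sets, contraction groups.

## 1. Introduction

Let $P$ be Lebesgue measure on $[0,1]^d$, and let $P_n$ be the empirical measure of $n$ independent points with law $P$. A class $\mathcal C=\{C_\theta:\theta\in\Theta\}$ of subsets of the cube, $\Theta\subset\mathbb R^p$, is *semialgebraic* if $\{(\theta,x):\theta\in\Theta,\ x\in C_\theta\}$ is a finite Boolean combination of polynomial inequalities. Such classes are Vapnik–Červonenkis (VC). We consider the ratio supremum and its lower half,

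$$R_n(\delta):=\sup_{P(C)>\delta}\left|\frac{P_n(C)}{P(C)}-1\right|,\qquad L_n(\delta):=\sup_{P(C)>\delta}\left(1-\frac{P_n(C)}{P(C)}\right)^+ .$$

The lower half is the one that bounds a true error by an empirical error. A positive sequence $h(n)$ is a *lower threshold* of $\mathcal C$ if, for all positive sequences $\delta_n\to0$,

$$L_n(\delta_n)\to0\ \text{ in probability}\iff n\delta_n/h(n)\to\infty .$$

*Two-sided thresholds* are defined in the same way from $R_n$.

Giné, Koltchinskii and Wellner [8, Theorems 6 and 10] gave general conditions for $R_n(\delta_n)\to0$. They illustrated them with half-lines (Wellner's theorem [17]), orthants and rectangles, obtaining the rates $1$, $\log\log n$ and $\log n$. All three classes are semialgebraic, and one may wonder whether these are the only rates such classes can produce.

They are not. We determine all lower thresholds of semialgebraic classes. For instance, $\sqrt{\log n}$ and $\log\log\log n$ occur, while $(\log n)^{1/\sqrt2}$ and $\exp\sqrt{\log\log n}$ do not. We also exhibit a class in the plane whose two-sided threshold lies outside this list.

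The closest earlier results bound the cutoff for a given class. Alexander [1] did this through the capacity function $g(t)=t^{-1}P(\bigcup_{P(C)\le t}C)$, with converses for classes containing enough almost disjoint sets. See [7], [8] for classes of functions and [15] for geometric ranges. Learning theory has refined the capacity to local packing numbers ([2], [13]) and to trimmed capacities ([9], [18]), and the quantity we use in Section 2 is a variant of these. As far as we know, the set of attainable thresholds has not been studied.

The main work is to show that no other lower thresholds exist. Volumes of semialgebraic sets involve logarithms [4], and a packing number is not given by a first-order formula. We show that the *order of magnitude* of the local entropy can nevertheless be described by countably many formulas in a contraction group, in the sense of Kuhlmann [12]. His quantifier elimination theorem then leaves only the stated possibilities.

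We write $\log_k$ for the $k$-fold iterated logarithm and $\log^*n:=\min\{k:\log_kn\le1\}$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors, for large $n$ or small $t$. All suprema below are measurable, by fact (A) of Section 4.

## 2. Ratios $P_n(C)/P(C)$: the possible thresholds

By a *monomial* we mean a function

$$h(n)=\prod_{i=1}^k(\log_in)^{q_i},\qquad q_1,\dots,q_k\in\mathbb Q .$$

**Theorem 1.** *If a semialgebraic class has a lower threshold $h$, then $1\lesssim h(n)\lesssim\log n$, and $h$ is comparable to a monomial.*

**Theorem 2.** *Every monomial $h$ with $1\lesssim h(n)\lesssim\log n$ is a lower threshold of some semialgebraic class.*

**Theorem 3.** *The class of sets*

$$C_{y,\tau}:=\{x\in(0,1]^2:\ \tau y\le x_1x_2\le\tau(y+x_1)\},\qquad 0\le y\le1,\quad 0<\tau\le1/4,$$

*has lower threshold $1$ and two-sided threshold $\log^*n$.*

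**Remarks.** 1. The existence of a threshold is a real hypothesis in Theorem 1. An example without one is given at the end of Section 3.

2. In Theorem 3, $g(t)\asymp\log(1/t)$, as for quadrants. The capacity condition therefore asks for $n\delta_n/\log\log n\to\infty$.

3. We do not classify the two-sided thresholds. Theorem 3 shows that their list is different.

Let $V$ be the VC dimension of $\mathcal C$, and put $\mathcal C(t):=\{C\in\mathcal C:P(C)\le t\}$. For $0<\varepsilon<1$, call $C_1,\dots,C_m\in\mathcal C(t)$ a *chain* if

$$P\Big(C_i\setminus\bigcup_{j<i}C_j\Big)>\varepsilon t,\qquad i=1,\dots,m.$$

Let $m(t,\varepsilon)$ be the greatest length of a chain, or $1$ if there is none. Clearly $m(t,\varepsilon)\le1\vee(\varepsilon t)^{-1}$. The union $E$ of a longest chain satisfies

$$P(E)\le t\,m(t,\varepsilon),\qquad P(C\setminus E)\le\varepsilon t\quad\text{for all }C\in\mathcal C(t).\tag{2.1}$$

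Conversely, for any measurable set $E$,

$$\sup_{C\in\mathcal C(t)}P(C\setminus E)\le\frac{\varepsilon t}2\quad\Longrightarrow\quad m(t,\varepsilon)\le1\vee\frac{2P(E)}{\varepsilon t}.\tag{2.2}$$

The next lemma contains the probabilistic estimates needed for Theorems 1 and 2.

**Lemma 1.** *(a) With $K$ depending only on $V$,*

$$\mathbb P\Big\{\sup_{C\in\mathcal C(t)}(P-P_n)(C)>2\varepsilon t\Big\}\le K\big(1+nt\,m(t,\varepsilon)\big)^Ve^{-\varepsilon^2nt/4}.$$

*Consequently, $L_n(\delta_n)\to0$ in probability provided that*

$$n\delta_n\to\infty\quad\text{and}\quad\sup_{t\ge\delta_n}\frac{\log m(t,\varepsilon)}{nt}\to0\ \text{ for every }\varepsilon.\tag{2.3}$$

*(b) If $t\le1/2$, $0<\eta\le\varepsilon$ and $\log m(t,\varepsilon)\ge2\eta nt$, then $\mathbb EL_n(\varepsilon t)\ge\eta/4$.*

*Proof.* (a) The relative deviation inequality [16, Theorem 4.2] states that

$$\mathbb P\Big\{\sup_{A\in\mathcal A}\frac{(P-P_n)(A)}{\sqrt{P(A)}}>u\Big\}\le4\,\mathbb E\Delta_{2n}\,e^{-nu^2/4},$$

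where $\Delta_{2n}$ counts the traces of $\mathcal A$ on $2n$ sample points. Apply it to $\mathcal A=\{C\cap E:C\in\mathcal C(t)\}$, with $E$ from (2.1) and $u=\varepsilon\sqrt t$. By Sauer's lemma, $\Delta_{2n}\le(1+Z)^V$ with $Z$ binomial$(2n,P(E))$, which gives the bound.

Under (2.3), the bound at $t=2^j\delta_n$ is eventually at most $e^{-\varepsilon^2nt/8}$ for all $j\ge1$. Summing over $j$ gives $\mathbb P\{L_n(\delta_n)>4\varepsilon\}\to0$.

(b) Take a chain of length $m=m(t,\varepsilon)$, and sets $D_i\subset C_i\setminus\bigcup_{j<i}C_j$ of measure $\eta t$. Let $A_i$ be the event that $D_i$ contains no sample point while every $D_j$, $j>i$, contains at least one. These events are disjoint. Multinomial counts are negatively associated [11], so

$$\mathbb P\Big(\bigcup_iA_i\Big)\ge1-\big(1-(1-\eta t)^n\big)^m\ge1-\exp(-me^{-2\eta nt})>1/2 .$$

The sets $C_i,D_{i+1},\dots,D_m$ are disjoint. Negative association under $P(\cdot\mid D_i^c)$ therefore gives

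$$\mathbb E\big(P_n(C_i)\mid A_i\big)\le\frac{P(C_i)-\eta t}{1-\eta t}\le P(C_i)-\frac{\eta t}2 .$$

Since $\varepsilon t<P(C_i)\le t$, we get $\mathbb E(L_n(\varepsilon t)\mid A_i)\ge\eta/2$. □

## 3. Classes with a prescribed lower threshold

Let $c_1,\dots,c_l\ge3$ and $0<\sigma\le(c_1\cdots c_l)^{-1}$. The volume preserving map

$$x\mapsto\big(x_0x_1\cdots x_l,\ \log(1/x_1),\dots,\log(1/x_l)\big)$$

carries the set

$$\{x\in(0,1]^{l+1}:\ x_0x_1\cdots x_l\le\sigma,\ \ x_i\ge1/c_i\ (1\le i\le l)\}$$

onto $(0,\sigma]\times\prod_i[0,\log c_i]$. We call this set a *box* with *sides* $\log c_i$. Its volume is $\sigma\prod_i\log c_i$. If $b\ge1$ and $b\sigma c_1\cdots c_l\le1$, its *$b$-th translate* is obtained by requiring $(b-1)\sigma<x_0\cdots x_l\le b\sigma$ instead.

Our sets will be unions of boxes, one of which moves. The others make the moving box negligible unless the parameters satisfy certain non-algebraic relations.

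*Proof of Theorem 2.* The case $h=1$ is that of the intervals $[0,\theta]$ [17]. Otherwise $h=\prod_{i\le k}(\log_in)^{q_i}\to\infty$. Let $j$ be the largest index with $h\lesssim\log_jn$. Then $1\le j\le k$ and $h/\log_{j+1}n\to\infty$.

The parameters are $a_0,\dots,a_k,b$, subject to the semialgebraic conditions

$$a_0\ge a_1\ge\dots\ge a_k\ge3,\qquad3\le b\le a_{j-1},\qquad\hat h:=a_1^{q_1}\cdots a_k^{q_k}\ge1 .$$

Put $\tau:=a_0^{-k-2}$, $\pi_0:=1$ and, for $1\le i\le k$,

$$u_i:=\log a_{i-1},\qquad r_i:=u_i/a_i,\qquad\pi_i:=r_1\cdots r_i .$$

Consider the $2k+2$ numbers

$$\tau\pi_{i-1},\quad\tau\pi_{i-1}r_i^2\quad(1\le i\le k),\qquad\tau\pi_k\frac{\log b}{\hat h},\qquad\tau\pi_k.\tag{3.1}$$

Each is a semialgebraic factor $\sigma\le\tau$ times at most $k+1$ logarithms of parameters. It is therefore the volume of a box having those logarithms as sides. Replace the last box by its $b$-th translate. Multiply all the boxes by unit intervals to reach dimension $k+2$, and place them in $2k+2$ equal disjoint slabs of $[0,1]^{k+3}$. Their union is our set $C$. It has $P(C)=T/(2k+2)$, where $T$ is the sum of (3.1).

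*Lower bound for $m$.* Take $a_0$ large and $a_i=\log_ia_0$, so that all $r_i=1$ and $\hat h=h(a_0)$. Let $b$ run over the integers in $[3,e^{c\hat h}]$, where the constant $c\le1$ is small enough to ensure $b\le a_{j-1}$. These sets belong to $\mathcal C(\tau)$, and their last boxes are disjoint. With $\varepsilon_0=1/(2k+3)$ we obtain

$$\log m(t,\varepsilon_0)\gtrsim h(1/t).\tag{3.2}$$

*Upper bound for $m$.* Fix $\varepsilon$, on which constants may now depend. Call a box of $C\in\mathcal C(t)$ *heavy* if its volume exceeds $\varepsilon t/2$. By (2.2), it suffices to bound the measure of the union of all heavy boxes.

The volume of a heavy box is $\asymp T\asymp t$. Since $\tau\le T\lesssim\tau u_1^{k+1}$, it follows that $u_1\asymp\log(1/t)$. We also have

$$T\ge\tau\pi_{i-1}(1+r_i^2)=\tau\pi_i(r_i+r_i^{-1}),\qquad1\le i\le k.\tag{3.3}$$

Suppose that $u_{i+1}$ is a side of a heavy box, where $1\le i<j$. Then $u_1,\dots,u_i$ are sides too. The volume of the box is at most $\tau\pi_iu_{i+1}^{k+1}$, because $r_l\le u_{i+1}$ for $l>i$ and $\log b\le u_j\le u_{i+1}$. By (3.3),

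$$|\log u_i-u_{i+1}|=|\log r_i|\le(k+1)\log u_{i+1}+O(1).$$

By induction, every side $u_i$ of a heavy box with $i\le j$ satisfies $u_i\asymp\log_i(1/t)$. The remaining sides lie in $[1,u_j]$, and they occur only in boxes that have $u_j$ as a side.

Round all sides up to powers of $2$. This leaves $O((\log_{j+1}(1/t))^{k+1})$ possibilities. For each of them, the corresponding untranslated heavy boxes have a union of volume $O(t)$.

If the last box is heavy, then (3.3) for $i=k,k-1,\dots,1$ gives successively $r_k\asymp1,\dots,r_1\asymp1$. Hence $a_i\asymp u_i\asymp\log_i(1/t)$ for $1\le i\le k$, and $\hat h\asymp h(1/t)$. Comparing the last two numbers in (3.1) gives $\log b\lesssim\hat h$. So the heavy translates have a union of volume at most $t\exp O(h(1/t))$. Altogether,

$$\log m(t,\varepsilon)\lesssim h(1/t).\tag{3.4}$$

If $n\delta_n/h(n)\to\infty$, then (3.4) implies (2.3). If $n\delta_n\le Ah(n)$ along a subsequence, apply (3.2) and Lemma 1(b) with $t=Ah(n)/(\varepsilon_0n)$. This shows that $\mathbb EL_n(\delta_n)$ stays away from $0$ along the subsequence. Since $L_n\le1$, it does not tend to $0$ in probability. □

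**Remark.** Here is a class with no lower threshold. Take $k=2$, $j=1$ and $\tau=a_0^{-5}$, drop $\hat h$, and add a parameter $3\le b'\le a_0$. Replace the next to last box by two boxes, of volumes $\tau\pi_2(\log b)/b'$ and $\tau\pi_2(\log b')^2/a_2$.

A heavy last box now forces $\log b\lesssim b'$ and $(\log b')^2\lesssim\log_2(1/t)$. Thus $\log m(t,\varepsilon)\le\exp(K_\varepsilon\sqrt{\log_2(1/t)})$. Conversely, for any $A$, the choices $a_i=\log_ia_0$, $\log b'=2A\sqrt{a_2}$ and $\log b\le b'$ give $\log m(t,\varepsilon)\ge\exp(A\sqrt{\log_2(1/t)})$ for some $\varepsilon=\varepsilon(A)$. By Lemma 1,

$$L_n(\delta_n)\to0\iff\log(n\delta_n)/\sqrt{\log\log n}\to\infty .$$

A threshold $h$ would tend to infinity and would have to separate $n\delta_n=h(n)^2$ from $n\delta_n=h(n)$. This condition does not separate them.

## 4. Orders of magnitude of semialgebraic volumes

Let ${}^*\mathbb R$ be a nonprincipal ultrapower of $\mathbb R$ over $\mathbb N$. We use transfer and countable saturation freely. Let $\mathcal O$ be the additive group of finite elements, and let $\bar x$ be the class of $x$ in the ordered group $\Gamma:={}^*\mathbb R/\mathcal O$. For nonnegative elements of ${}^*\mathbb R$ or of $\Gamma$, $x\lesssim y$ means $x\le Ny$ for some $N\in\mathbb N$, and $x\ll y$ means $Nx<y$ for all $N\in\mathbb N$. Define

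$$\ell(x):=\overline{\log|x|}\quad(x\ne0),\qquad\chi(\bar x):=\operatorname{sgn}(x)\,\ell(x)\quad(x\text{ infinite}),$$

with $\ell(0)=\chi(0)=0$. Thus $\ell(x)$ records the order of magnitude of $x$, and $\chi$ is the action of the logarithm on orders of magnitude.

The map $\chi:\Gamma\to\Gamma$ is odd, nondecreasing and onto. For $\alpha,\beta>0$ we have $0<\chi\alpha\ll\alpha$, and $\chi\alpha=\chi\beta$ exactly when $\alpha\asymp\beta$. So $(\Gamma,\chi)$ is a divisible centripetal contraction group in the terminology of [12].

*Definable* will mean first-order definable in the two-sorted structure consisting of the ordered field ${}^*\mathbb R$ with constants for the reals, the ordered group $\Gamma$, and the maps $\ell$ and $\chi$. The logarithm itself is not part of this structure. We need four known facts.

**(A)** ([4], [5].) For a semialgebraic family $S_w\subset[0,1]^d$, the function $w\mapsto P(S_w)$ belongs to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. In that structure, subsets of the line have boundedly many components, and functions of one variable have boundedly many intervals of monotonicity, uniformly in parameters.

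**(B)** ([6], [14].) Given finitely many semialgebraic functions $f_i(w,y)\ge0$, $y\in\mathbb R$, there is a finite semialgebraic partition on each piece of which $y\neq c(w)$ and $f_i\asymp a_i(w)|y-c(w)|^{q_i}$. Here $c$ and the $a_i$ are semialgebraic and $q_i\in\mathbb Q$.

**(C)** ([3].) A formula not involving $\chi$ is equivalent to a Boolean combination of polynomial inequalities and of linear inequalities in the $\Gamma$-variables and in values of $\ell$ at polynomials.

**(D)** ([12].) The structure $(\Gamma,+,-,0,<,\chi)$ has quantifier elimination.

Fact (C) is often stated without $\Gamma$-variables. To admit them, write $\gamma_i=\ell(z_i)$ with $z_i>0$, eliminate quantifiers, and multiply the $z_i$ by rapidly increasing real constants. Each polynomial in $z$ then has a dominant monomial, which is singled out by conditions of the stated type.

It follows that field quantifiers can be removed from every formula: name the values of $\ell$ that occur by new $\Gamma$-variables, and apply (C). Together with (D), this gives:

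**(E)** Every definable subset of $\Gamma^m$ is given by a quantifier-free formula of $(\Gamma,\chi)$. No parameters are needed if the original definition uses only real ones.

**Lemma 2.** *For a semialgebraic family $S_w\subset[0,1]^d$ there are finitely many semialgebraic functions $a_i,b_{ij}\ge0$ such that, uniformly in $w$,*

$$P(S_w)\asymp\sum_ia_i(w)\prod_j\log(e+b_{ij}(w)).\tag{4.1}$$

*Hence, for hyperreal $w$, the condition $P(S_w)=0$ and the map $w\mapsto\ell(P(S_w))$ are definable.*

*Proof.* We integrate the indicator of $S_w$ one variable at a time, and check that each integration preserves the form (4.1). By (B) and cell decomposition, it suffices to treat convergent integrals

$$I=\int_A^Bz^q\Lambda(z)\,dz,\qquad\Lambda(z)=\prod_j\log(e+b_jz^{q_j}),$$

where $0\le A<B<\infty$ and the $b_j$ are semialgebraic in the other variables. After subdividing, we may assume that no $b_jz^{q_j}-1$ changes sign on $(A,B)$. Note that $\Lambda(z')\lesssim\Lambda(z)(1+|\log(z'/z)|)^K$ for a constant $K$.

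If $B\le2A$, then $I\asymp(B-A)A^q\Lambda(A)$. If $B>2A$, then $I\asymp B^{q+1}\Lambda(B)$ for $q>-1$, and $I\asymp A^{q+1}\Lambda(A)$ for $q<-1$.

There remains $q=-1$ with $B>2A$. Each factor of $\Lambda$ is comparable to a positive affine function of $\log z$. It is therefore comparable to its maximum on the middle third of $(\log A,\log B)$, and

$$I\asymp\log(e+B/A)\prod_j\log\big(e+b_j(A^{q_j}+B^{q_j})\big).$$

This proves (4.1). When $P(S_w)\ne0$, it shows that $\ell(P(S_w))$ is the maximum of $\ell(a_i)+\sum_j\chi\ell(e+b_{ij})$ over the indices with $a_i\ne0$. □

The next lemma is in the spirit of the analysis of simple extensions in [12].

**Lemma 3.** *Let $G$ be a divisible subgroup of $\Gamma$ with $\chi(G)\subset G$. If a set given by a quantifier-free formula with parameters in $G$ has a largest element $a$, then $a\in G$.*

*Proof.* Suppose $a\notin G$. We first find a divisible subgroup $W\supset G$ such that

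$$a\notin W,\qquad\chi(W+\mathbb Qa)\subset W.\tag{4.2}$$

Put $a_0=a$. As long as some $c_i\in G$ satisfies $\chi(a_i-c_i)\notin G$, put $b_i=a_i-c_i$ and $a_{i+1}=\chi b_i$. If the process stops at $a_0$, take $W=G$. Otherwise let $G'=G+\mathbb Qa_m$ if it stops at $a_m$, and $G'=G$ if it never stops.

In both cases $\chi(G')\subset G$, so no $|b_i|$ is comparable to an element of $G'$. In particular $|b_{i+1}|\not\asymp|c_{i+1}|$, whence $|b_{i+1}|\lesssim|\chi b_i|\ll|b_i|$. Every nonzero sum $g+\sum q_ib_i$ with $g\in G'$ thus has a dominant term, and $W=G'+\sum_{i\ge1}\mathbb Qb_i$ satisfies (4.2).

By induction on terms, every term in $x$ with parameters in $G$ agrees near $a$ with some $qx+w$, where $q\in\mathbb Z$ and $w\in W$. Indeed, if $q\ne0$ then $qa+w\ne0$, and $\chi$ is locally constant away from $0$. So in all cases $\chi(qx+w)$ is, near $a$, a constant belonging to $W$. For the same reason every term has constant sign near $a$. The set then contains a neighbourhood of $a$, a contradiction. □

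We now use the logarithmic coordinates of Lion and Rolin [14]. A *scale of depth $k\le\infty$* on an interval $J\subset{}^*\mathbb R$ is a sequence of functions

$$s_0(z)=z,\qquad s_{i+1}=\log|s_i-c_i|\quad(0\le i<k),$$

where $s_0-c_0$ does not vanish on $J$, and $s_i-c_i$ is infinite throughout $J$ for $1\le i<k$. Each $s_i$ is strictly monotone and has the intermediate value property. The maps $\bar s_i$, $i\ge1$, are definable, since

$$\bar s_1(z)=\ell(z-c_0),\qquad\bar s_{i+1}=\chi|\bar s_i-\bar c_i| .$$

**Lemma 4.** *Let the closed interval $J$ carry a scale of infinite depth. No proper nonempty initial segment of $J$ that is definable with parameters can be a union of fibres of $\bar s_k$ for every $k\ge1$.*

*Proof.* Suppose $I$ is such a segment. "Near the cut" will mean on some subinterval meeting both $I$ and $J\setminus I$. For $k\ge1$ put $b_k=|\bar s_k-\bar c_k|>0$, so that

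$$\chi b_k=\bar s_{k+1}=\bar c_{k+1}\pm b_{k+1}.\tag{4.3}$$

We claim that for each $g\in\Gamma$ and each $k$, either $b_k\ll|g|$ near the cut or $b_k\gg|g|$ near the cut. By the intermediate value property, it suffices to avoid the set $Z=\{b_k\asymp|g|\}$.

If $Z$ is nonempty, it is a fibre $\{b_{k+1}=\beta\}$, so it lies on one side of the cut. Let $\beta'\ne\beta$ be the value of $b_{k+1}$ at the endpoint of $J$ on the other side. At some point $z$, the function $b_{k+1}$ takes a value comparable to $\beta$ and strictly between $\beta$ and $\beta'$. Then $\bar s_{k+2}$ has the same value at $z$ as on $Z$, so $z$ is on the same side of the cut as $Z$. The interval from $z$ to that endpoint avoids $Z$, which proves the claim.

In particular $b_{k+1}\not\asymp|\bar c_{k+1}|$ near the cut, so (4.3) gives $b_{k+1}\lesssim\chi b_k\ll b_k$ there. Hence each nontrivial finite sum $g+\sum q_kb_k$ has a fixed dominant term near the cut. Its sign is constant there, and by (4.3) its image under $\chi$ is a sum of the same form.

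It follows that every term in $\bar s_1=\bar c_1\pm b_1$ has constant sign near the cut. But $I$ is the preimage of $\bar s_1(I)$, which has a quantifier-free definition by (E). This is a contradiction. □

## 5. Local entropy and the classification of lower thresholds

We may assume that $\Theta=[0,1]^p$, by embedding $\Theta$ semialgebraically in this cube and assigning the empty set to unused parameters. For $t>0$ put

$$\rho_t(\theta,\theta'):=\min\Big\{\frac{P(C_\theta\triangle C_{\theta'})}t,\ \varphi(\theta)+\varphi(\theta')\Big\},\qquad\varphi(\theta):=\frac t{t+P(C_\theta)} .$$

This is a pseudometric, because $\varphi$ is $1$-Lipschitz for the first entry of the minimum.

For $1\le i\le p$ and $w\in[0,1]^{i-1}$, the $\rho_t$-Hausdorff distance between the fibres $\{(w,z)\}\times[0,1]^{p-i}$ is a pseudometric in $z\in[0,1]$. We call it a *coordinate pseudometric* of $\rho_t$. Given one, let $M(J,\varepsilon)$ be the least number of intervals of diameter at most $\varepsilon$, points included, that cover the interval $J$.

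From now on $t,w,z$ are hyperreal, while $\varepsilon$ is always a positive real. Write $z\sim z'$ if the interval between $z$ and $z'$ has infinitesimal diameter. This equivalence relation is definable, uniformly in $t$ and $w$. Indeed, "$\rho_t(\theta,\theta')$ is infinitesimal" is definable by Lemma 2. Moreover, the supremum of an internal set of infinitesimals is infinitesimal. So $z\sim z'$ says that, for any two fibres over the interval, each point of one is infinitesimally close to a point of the other.

A *ruler* of finite depth $k$ consists of a closed interval $J\subset{}^*[0,1]$, a scale of depth $k$ on $J$, and a *step* $r>0$, required to be infinite if $k\ge1$, such that

$$z,z'\in J,\quad|s_k(z)-s_k(z')|\gg r\quad\Longrightarrow\quad z\not\sim z' .$$

Its *size* $S$ is the length of $s_k(J)$ divided by $r$.

For infinite $\omega>0$, the relation $\log S\gtrsim\omega$ means $\chi\ell(S)\ge\ell(\omega)$. When $k\ge1$, both this relation and the displayed condition can be written in terms of $\bar s_k$ and $\bar r$, because $r$ is infinite. Thus, for each fixed $k$, the existence of a coordinate pseudometric with a ruler of depth $k$ satisfying $\log S\gtrsim\omega$ is a definable property of $(t,\omega)$.

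**Lemma 5.** *For $t>0$ and infinite $\omega>0$, the following are equivalent:*

*(i) $\log m(t',\varepsilon)\gtrsim\omega$ for some $t'\asymp t$ and some $\varepsilon$;*

*(ii) $\log M({}^*[0,1],\varepsilon)\gtrsim\omega$ for some coordinate pseudometric of $\rho_t$ and some $\varepsilon$;*

*(iii) some coordinate pseudometric of $\rho_t$ has a ruler with $\log S\gtrsim\omega$.*

*Proof.* (i) ⇔ (ii). Let $N(\varepsilon)$ be the $\varepsilon$-covering number of $(\Theta,\rho_t)$. A chain in $\mathcal C(t')$ with $t'\asymp t$ is $\rho_t$-separated by a positive real number. Conversely, the sets with $P(C)>2t/\varepsilon$ form a family of $\rho_t$-diameter at most $\varepsilon$. To cover the others, apply Haussler's packing bound [10] to $P(\cdot\mid E)$, with $E$ from (2.1). It shows that a subfamily of $\mathcal C(t')$ whose symmetric differences exceed $3\varepsilon't'$ in measure has at most $K(m(t',\varepsilon')/\varepsilon')^V$ members. So (i) holds if and only if $\log N(\varepsilon)\gtrsim\omega$ for some $\varepsilon$.

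Let $M(\varepsilon)$ be the maximum of $M({}^*[0,1],\varepsilon)$ over the coordinate pseudometrics. It suffices to prove that, for a real constant $K$,

$$M(2\varepsilon)\le KN(\varepsilon),\qquad N(2p\varepsilon)\le M(\varepsilon)^p .$$

For the first inequality, cover $\Theta$ by $N(\varepsilon)$ balls. By (A), the set of $z$ whose fibre meets a given ball has boundedly many components. So the unit interval splits into $KN(\varepsilon)$ intervals, over each of which all fibres meet the same balls. These intervals have diameter at most $2\varepsilon$.

For the second, move $\theta$ by at most $2\varepsilon$ so that its first coordinate becomes one of $M(\varepsilon)$ representatives. Keep that coordinate fixed, treat the second in the same way, and continue.

(iii) ⇒ (ii). Every subinterval of the ruler with $s_k$-length at least $r\sqrt S$ has non-infinitesimal diameter. These diameters form an internal set, so they all exceed some real $\varepsilon$. Hence $M(J,\varepsilon)\ge\sqrt S$.

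(ii) ⇒ (iii). Fix a coordinate pseudometric and a number $\varepsilon_0$ as in (ii), and suppose that (iii) fails. Call an interval $J$ *large* if $\log M(J,\varepsilon_0)\gtrsim\omega$. Call $A\ge1$ *moderate* if $\log A\ll\omega$. If a large interval is cut into finitely many intervals, one of them is large. A large interval also contains a large closed one, as is seen by discarding the two end members of a minimal cover.

Put $\varepsilon_k=2^{-k}\varepsilon_0$ and $J_{-1}={}^*[0,1]$. We construct large closed intervals $J_0\supset J_1\supset\cdots$, centres $c_k$ and moderate numbers $A_k$. The centres $c_0,\dots,c_k$ will define a scale of depth $k+1$ on $J_k$, with

$$z,z'\in J_k,\quad|s_{k+1}(z)-s_{k+1}(z')|\le1/A_k\quad\Longrightarrow\quad\operatorname{diam}[z,z']\le\varepsilon_k,\tag{5.1}$$

$$|s_k-c_k|\ge\omega A_k\ \text{ on }J_k\quad\text{if }k\ge1.\tag{5.2}$$

At stage $k$, use $s=s_k$ as the coordinate on $J_{k-1}$. Let $r(s)$ be the supremum of those $r\ge0$, not exceeding the length of $J_{k-1}$ in this coordinate, for which $J_{k-1}\cap[s-r,s+r]$ has diameter at most $\varepsilon_k$. By (A), the function $r$ is monotone on some large subinterval $(\alpha,\beta)$. The two cases are symmetric, so assume it is nondecreasing, and set $c_k=\alpha$.

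For $s\in(\alpha,\beta)$, every subinterval of $[\alpha,s]$ longer than $2r(s)$ has diameter greater than $\varepsilon_k$. In particular $r(s)>0$, since $M(\varepsilon_k)$ is hyperfinite. Put $\kappa=0$ if $k=0$, and $\kappa=\omega$ otherwise. Then $[\alpha,s]$ is a ruler of depth $k$ with step $r(s)+\kappa$. Since (iii) fails, its size is at most $e^{\eta\omega}$ for every real $\eta>0$. The same holds for the supremum of these sizes over $s$. So there is a moderate $A$ such that

$$r(s)+\kappa\ge(s-\alpha)/A,\qquad\alpha<s<\beta .$$

Set $A_k=8A$. If $k\ge1$, discard the part where $s-\alpha<\omega A_k$. This part is not large, since by (5.1) at stage $k-1$ it is covered by at most $\omega A_kA_{k-1}+1$ intervals of diameter at most $\varepsilon_0$. Let $J_k$ be a large closed subinterval of what remains of $(\alpha,\beta)$. Then (5.2) holds, and $r(s)\ge(s-\alpha)/(2A)$ on $J_k$. If $s\le s'$ lie in $J_k$ and $\log(s'-\alpha)-\log(s-\alpha)\le1/A_k$, then

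$$s'-s\le(s-\alpha)/(4A)<r(s).$$

This gives (5.1) and completes the construction.

By saturation there is an interval $J=[y,y']\subset\bigcap_kJ_k$ of diameter greater than $\varepsilon_0$. It carries a scale of infinite depth. Suppose that $z,z'\in J$ and $\bar s_k(z)=\bar s_k(z')$ for some $k\ge1$. By (5.2), the mean value theorem and induction,

$$|s_{i+1}(z)-s_{i+1}(z')|\le\frac{|s_i(z)-s_i(z')|}{\omega A_i}\le\frac1{A_i}\qquad\text{for all }i\ge k.$$

Thus $z\sim z'$, by (5.1). The set $\{z\in J:z\sim y\}$ is therefore a definable initial segment which omits $y'$ and is a union of fibres of every $\bar s_k$. This contradicts Lemma 4. □

*Proof of Theorem 1.* By (2.3), $L_n(n^{-1/2})\to0$, so $h(n)=o(\sqrt n)$. The equivalence defining $h$ also holds along subsequences, since the missing terms can be filled in with $n^{-1/2}$. Hence, for every infinite $\nu\in{}^*\mathbb N$ and every infinitesimal $\delta>0$,

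$$\mathbb EL_\nu(\delta)\text{ is infinitesimal}\iff\nu\delta\gg h(\nu).\tag{5.3}$$

The class has sets of arbitrarily small positive measure, since otherwise the Glivenko–Cantelli property would give $L_n(h(n)/n)\to0$. By (A), it has sets of every sufficiently small positive measure. A set of measure $1/n$ is missed by the sample with probability tending to $1/e$. So (5.3) with $\delta=1/(2\nu)$ gives $h(\nu)\gtrsim1$.

Let $D$ be the set of pairs $(\lambda,\gamma)$ of positive elements of $\Gamma$ such that Lemma 5(i) holds for some $t,\omega$ with $\ell(\omega)=\gamma$ and $\ell(t)=\gamma-\lambda$. Sort these pairs by the depth of a ruler in Lemma 5(iii). By (E), we get $D=\bigcup_{k\ge0}D_k$, where each $D_k$ has a quantifier-free definition in $(\Gamma,\chi)$ without parameters. We claim that

$$\ell(h(\nu))=\max\big(\{0\}\cup\{\gamma:(\ell(\nu),\gamma)\in D\}\big).\tag{5.4}$$

Suppose $(\ell(\nu),\gamma)\in D$. Then there are $t$ and $\varepsilon$ with $\ell(\nu t)=\gamma$ and $\log m(t,\varepsilon)\gtrsim\nu t$. The trivial bound on $m$ gives $\nu t\lesssim\log\nu$. By Lemma 1(b), $\mathbb EL_\nu(\varepsilon t)$ is not infinitesimal, so (5.3) gives $\gamma\le\ell(h(\nu))$.

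Conversely, suppose $h(\nu)$ is infinite. By (5.3), $\mathbb EL_\nu(h(\nu)/\nu)$ is not infinitesimal. By Lemma 1(a), there must be $t\ge h(\nu)/\nu$ and $\varepsilon$ with $\log m(t,\varepsilon)\gtrsim\nu t$. Then $(\ell(\nu),\ell(\nu t))\in D$. This proves (5.4), and also that $h(\nu)\lesssim\log\nu$.

Now fix $\nu$, and put $\lambda=\ell(\nu)$ and $G=\sum_{i\ge0}\mathbb Q\,\chi^i\lambda$. Since $\lambda\gg\chi\lambda\gg\chi^2\lambda\gg\cdots$, the group $G$ is closed under $\chi$. By (5.4), $\ell(h(\nu))$ is either $0$ or the largest element of the section of some $D_k$ at $\lambda$. Lemma 3 yields a finite expression

$$\ell(h(\nu))=\sum_{i\ge0}q_i\,\chi^i\lambda,\qquad q_i\in\mathbb Q.\tag{5.5}$$

The isomorphism type of the ordered group $G$, together with $\chi$ and $\lambda$, is the same for all $\lambda>0$. By (D), all positive elements of $\Gamma$ therefore satisfy the same formulas without parameters. This applies to the statements that the right side of (5.5) bounds the section of $D_k$ at $\lambda$, and that it belongs to that section. By (5.4), the identity (5.5) holds with the same $q_i$ for every infinite $\nu$.

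Finally, $\chi^i\ell(\nu)=\ell(\log_i\nu)$. Hence $h(n)\asymp n^{q_0}\prod_{i\ge1}(\log_in)^{q_i}$, and the bounds $1\lesssim h\lesssim\log n$ force $q_0=0$. □

## 6. A two-sided threshold of order $\log^*n$

A part of a set with negligible relative measure cannot spoil the lower ratio. It can spoil the upper one, by being steered through sample points. The bands of Theorem 3 can pick up one point in each of about $\log^*n$ strips.

*Proof of Theorem 3.* The vertical sections of $C=C_{y,\tau}$ have length at most $\tau$, with equality for $x_1\ge1/2$. So

$$\tau/2\le P(C)\le\tau,\qquad P(C\cap\{x_1\le a\})\le a\tau .$$

Fix $t\le1/4$, put $\omega=nt$, and let $\omega^{-2}\le a\le1$. Place a grid of mesh $t/\omega$ on the parameters $(\tau y,\tau)\in[0,t]^2$. It gives $O(\omega^2)$ brackets for the sets $C\cap\{x_1>a\}$, each of width $O(t\omega^{-1}\log\omega)$. By Bernstein's inequality, for fixed $\varepsilon$ and large $\omega$,

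$$\mathbb P\Big\{\sup_{y,\ \tau\le t}\big|(P_n-P)(C_{y,\tau}\cap\{x_1>a\})\big|>\varepsilon t\Big\}\le K\omega^2e^{-c\varepsilon^2\omega}.\tag{6.1}$$

Take $a=\omega^{-2}$ and sum over dyadic $t\ge\delta_n$. This shows that $L_n(\delta_n)\to0$ whenever $n\delta_n\to\infty$. The converse holds because a set of measure $O(1/n)$ is missed with probability bounded below. So the lower threshold is $1$.

Given a small $a_1$, define $a_{i+1}=\tfrac12a_i\exp(-a_i^{-2})$. Then

$$\exp(1/a_i)\le1/a_{i+1}\le\exp\exp(1/a_i).\tag{6.2}$$

*Sufficiency.* With $t$ and $\omega$ as above, take $a_1=\omega^{-2}$. Use a grid of mesh $ta_i^3$ for $\tau y$. Each set $C\cap\{a_{i+1}<x_1\le a_i\}$ with $\tau\le t$ then lies in one of at most $2a_i^{-3}$ sets, of measure at most

$$ta_i^3\log(a_i/a_{i+1})+ta_i\le3ta_i .$$

Such a set contains eight or more sample points with probability at most $(3\omega a_i)^8/8!\le a_i^4$. Thus, outside an event of probability $\sum_i2a_i\le4\omega^{-2}$, every $C$ with $\tau\le t$ contains at most seven points of each strip.

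With probability at least $1-1/n$, no sample point has $x_1\le n^{-2}$. By (6.2), only $\log^*n+O(1)$ strips are then occupied. Summing over dyadic $t\ge\delta_n$, we find that with probability tending to $1$, for all these $t$ and all $\tau\le t$,

$$nP_n(C\cap\{x_1\le(nt)^{-2}\})\le7\log^*n+O(1).$$

Together with (6.1), this gives $R_n(\delta_n)\to0$ when $n\delta_n/\log^*n\to\infty$.

*Necessity.* Suppose $n\delta_n\le A\log^*n$ along a subsequence. Put $\omega=3A\log^*n$ and $\tau=\omega/n$, so that $P(C_{y,\tau})>\delta_n$ for all $y$. Let $a_1=\eta<1/(18A)$ be a small constant, and write $v=x_1x_2/\tau$.

Consider the indices $i$ with $a_{i+1}\ge\tau$, and the intervals $U\subset[0,1]$ of the grid of mesh $a_i/2$. The set

$$\{2a_{i+1}<x_1\le a_i,\ v\in U\}$$

lies in the unit square and has measure $\tau/(2a_i)$. All these sets contain sample points, except with probability at most $\sum_i(2/a_i)e^{-\omega/(2a_i)}$, which tends to $0$.

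On this event we construct nested intervals $I_i$ of length at least $2a_i$, starting from $I_1=[0,1]$. The upper half of $I_i$ contains a grid interval $U$. Choose a sample point in the corresponding set, with coordinates $(x_1,v)$. It belongs to $C_{y,\tau}$ for every $y$ in

$$I_{i+1}:=[v-x_1,v]\subset I_i,$$

and $I_{i+1}$ has length $x_1>2a_{i+1}$.

By (6.2), for large $n$ this can be repeated at least $\frac13\log^*n=\omega/(9A)$ times. So some $C=C_{y,\tau}$ contains that many sample points with $x_1\le\eta$, whereas $nP(C\cap\{x_1\le\eta\})\le\eta\omega$. Apply (6.1) with $t=\tau$ and $a=\varepsilon=\eta$. With probability tending to $1$ along the subsequence,

$$R_n(\delta_n)\ge\frac{n(P_n-P)(C)}{\omega}\ge\frac1{9A}-2\eta>0 .\qquad\square$$

## References

[1] Alexander, K.S., *Rates of growth and sample moduli for weighted empirical processes indexed by sets.* Probab. Theory Related Fields **75** (1987), 379–423.

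[2] Bshouty, N.H., Li, Y. and Long, P.M., *Using the doubling dimension to analyze the generalization of learning algorithms.* J. Comput. System Sci. **75** (2009), 323–335.

[3] Cherlin, G. and Dickmann, M.A., *Real closed rings II. Model theory.* Ann. Pure Appl. Logic **25** (1983), 213–231.

[4] Comte, G., Lion, J.-M. and Rolin, J.-P., *Nature log-analytique du volume des sous-analytiques.* Illinois J. Math. **44** (2000), 884–888.

[5] van den Dries, L. and Miller, C., *On the real exponential field with restricted analytic functions.* Israel J. Math. **85** (1994), 19–56.

[6] van den Dries, L. and Speissegger, P., *O-minimal preparation theorems.* In: Model Theory and Applications, Quad. Mat. **11** (2002), 87–116.

[7] Giné, E. and Koltchinskii, V., *Concentration inequalities and asymptotic results for ratio type empirical processes.* Ann. Probab. **34** (2006), 1143–1216.

[8] Giné, E., Koltchinskii, V. and Wellner, J.A., *Ratio limit theorems for empirical processes.* In: Stochastic Inequalities and Applications, Birkhäuser (2003), 249–278.

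[9] Hanneke, S., *Refined error bounds for several learning algorithms.* J. Mach. Learn. Res. **17** (2016).

[10] Haussler, D., *Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension.* J. Combin. Theory Ser. A **69** (1995), 217–232.

[11] Joag-Dev, K. and Proschan, F., *Negative association of random variables with applications.* Ann. Statist. **11** (1983), 286–295.

[12] Kuhlmann, F.-V., *Abelian groups with contractions I.* Contemp. Math. **171** (1994), 217–241; *II: Weak o-minimality.* In: Abelian Groups and Modules, Kluwer (1995), 323–342.

[13] Kupavskii, A. and Zhivotovskiy, N., *When are epsilon-nets small?* arXiv:1711.10414.

[14] Lion, J.-M. and Rolin, J.-P., *Théorème de préparation pour les fonctions logarithmico-exponentielles.* Ann. Inst. Fourier **47** (1997), 859–884.

[15] Tao, Y. and Wang, Y., *Distribution-sensitive bounds on relative approximations of geometric ranges.* arXiv:1903.06617.

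[16] Vapnik, V.N., *Statistical Learning Theory.* Wiley, New York (1998).

[17] Wellner, J.A., *Limit theorems for the ratio of the empirical distribution function to the true distribution function.* Z. Wahrsch. Verw. Gebiete **45** (1978), 73–88.

[18] Zhang, C. and Chaudhuri, K., *Beyond disagreement-based agnostic active learning.* Adv. Neural Inf. Process. Syst. **27** (2014).
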